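# Actively Learning Hemimetrics with Hidden Attributes: Counting Lines Instead of Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hemimetric on $n$ items records what it costs a user to switch from one item to another. Singla, Tschiatschek and Krause (2016) learn such costs from accepted and rejected offers, and show that few offers suffice when the items form tight clusters. We ask how much the triangle inequality saves when the costs instead come from $d$ hidden numerical attributes, combined by an unknown and possibly asymmetric norm. Let $N$ be the ratio of the cost range to the target precision. There can be about $N^d$ distinguishable items, and hence $N^{2d}$ distinguishable pairs. We show that the sample complexity is governed by the number of distinguishable *lines*, which is $N^{2d-2}$. For fixed $d\ge3$, a randomly weighted greedy policy uses $O(n\log N+N^{2d-2})$ expected queries. For $d=2$, the second term is $N^{2+o(1)}$. The algorithm knows neither $d$ nor the norm, and it is correct on every hemimetric. For every norm, we prove a lower bound for such learners that matches up to a constant factor when $d\ge3$ and $n\ge N^{d-1}$.

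## 1. Introduction

A marketplace that wants a user to try item $j$ in place of item $i$ needs to know what discount would persuade her. Singla et al. (2016) model these switching costs as a hemimetric and elicit them with posted prices. Their algorithm LearnHM propagates each answer through the triangle inequality, so that many pairs need no query of their own.

**Hidden attributes.** Their examples explain the costs by attributes such as location and reviews, which the learner does not see. Their subquadratic guarantee concerns $K$ clusters of identical items with quantized costs. Numerical attributes do not produce such clusters, since every restaurant has its own location. We study costs of the form $D_{ij}=f(x_j-x_i)$, where $x_i\in\mathbb R^d$ is hidden and $f$ is an unknown asymmetric norm.

**The question.** How many queries do these instances require from a learner that trusts only the triangle inequality? The best general bound we know merges nearby items and then learns all remaining pairs. It is quadratic in the number of distinguishable items.

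### 1.1 Our Approach and Main Contributions

Three collinear items make the triangle inequality tight under every norm. Our algorithm benefits from this without finding any lines or coordinates.

**An optimal algorithm.** LearnLines uses $O(n\log N+N^{2d-2})$ expected queries for $d\ge3$ (Theorem 1). It repeatedly bisects the widest interval of uncertainty, with widths rescaled by random weights.

**A lower bound for every norm.** Every learner that is correct on all hemimetrics needs $\Omega(n\log N+\min\{n^2,N^{2d-2}\})$ queries (Theorem 2). LearnHM can need $\Omega(nN^{d-1})$ (Proposition 1).

**Relative precision.** For $d\ge3$, about $n\epsilon^{-(d-1)}$ distance evaluations give all distances to relative error $\epsilon$, and this exponent is optimal (Theorem 3). Well-separated pair decompositions give $n\epsilon^{-d}$.

## 2. Problem Statement

**Hemimetric $D$.** The unknown matrix $D\in[0,1]^{n\times n}$ has zero diagonal and satisfies $D_{ij}\le D_{ik}+D_{kj}$. We have scaled the range of costs to $1$. Write
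$$\bar D_{ij}=\max\{D_{ij},D_{ji}\},\qquad \operatorname{sl}(i,k,j)=D_{ik}+D_{kj}-D_{ij}$$
for the symmetrized distance and the *slack* of a triangle.

**User query.** A query $(i,j,c)$ reveals whether $D_{ij}\le c$. Responses are noise-free. Two queries decide whether $\bar D_{ij}\le c$.

**Attributes.** A *gauge* is a convex, positively homogeneous function $f:\mathbb R^d\to[0,\infty)$ for which $\bar f(z)=\max\{f(z),f(-z)\}$ is a norm. Examples are all norms, the additive rule $\sum_k(z_k)_+$, the bottleneck rule $\max_k(z_k)_+$, and travel distance plus loss of quality. We call $D$ an *$f$-instance*, with $d$ attributes, if $D_{ij}=f(x_j-x_i)$ for some $x_1,\dots,x_n\in\mathbb R^d$.

**Objective.** Fix $\epsilon\le1/2$ and let $N=1/\epsilon$. A learner is *sound* if, for every hemimetric $D$, its output satisfies $\|\hat D-D\|_\infty\le\epsilon$ with probability at least $2/3$. As in Singla et al. (2016), structure in the instance may reduce the number of queries, but correctness must not depend on it.

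Logarithms are to base 2. Constants in $O(\cdot)$ depend only on $d$. A subscript $f$ allows them to depend on the gauge.

**Bounds.** We use the routine LU-Proj of Singla et al. (2016, Theorems 1 and 2). It tightens valid bounds $L\le D\le U$ in cubic time and keeps them valid. It replaces $U$ by its shortest-path closure, and afterwards
$$U_{ij}\le U_{ik}+U_{kj},\qquad L_{ij}\ge\max\{L_{ik}-U_{jk},\;L_{kj}-U_{ki}\}\tag{1}$$
for all $i,j,k$. The *gap* of a pair is $G_{ij}=U_{ij}-L_{ij}$.

## 3. Warmup: Overview of our Approach

### 3.1 Counting Pairs

With $d$ attributes, $O(N^d)$ representatives approximate all items to within $\epsilon/4$. This leaves $O(N^{2d})$ pairs to learn.

Covering numbers alone cannot give a better bound. Take a grid of spacing $\epsilon$ and diameter at most $1/2$, and add $3\epsilon$ to every off-diagonal distance. The covering numbers change only by constant factors. Every triangle of distinct items now has slack at least $3\epsilon$, so for small $\epsilon$ a sound learner needs order $N^{2d}$ queries (Lemma 4, Appendix D).

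### 3.2 Counting Lines: LearnLines

Suppose that $z,p,z',q$ lie on a line in this order. The distances involving $z'$ give an exact upper bound on $D_{pq}$, and those involving $z$ give an exact lower bound. Lines in $\mathbb R^d$ have $2d-2$ parameters, which suggests a budget of $N^{2d-2}$ queries.

There are two obstacles. The learner does not know which items are collinear. Also, each inference adds up several errors, so the pairs it relies on must be known more precisely than the pair being inferred. We address both by demanding extra precision for short pairs and for pairs containing randomly chosen items. Convexity of $f$ will show that this extra precision costs only a constant factor when $d\ge3$.

**Algorithm 1: LearnLines**

1. Run Nets to the least depth $T$ with $2^{-T}\le\epsilon/4$. Obtain representatives $S=S_T$, a map $\pi=\pi_T$, and scales $t_{ij}$.
2. For distinct $i,j\in S$, set $L_{ij}=0$ and $U_{ij}=\min\{1,6\cdot2^{-t_{ij}}\}$. Set both diagonals to zero and apply LU-Proj.
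3. While some gap exceeds $\epsilon/2$:
   - choose a pair $(p,q)$ by QWeighted and offer $c=(L_{pq}+U_{pq})/2$;
   - set $U_{pq}=c$ on acceptance and $L_{pq}=c$ on rejection;
   - apply LU-Proj.
4. Return $\hat D_{ij}=U_{\pi(i)\pi(j)}$.

Sections 4 and 5 define the two subroutines. All proofs are in the appendices.

## 4. Nets: Choosing Representatives

This step adapts the standard hierarchy of nets (Krauthgamer & Lee, 2004; Har-Peled & Mendel, 2006) to threshold queries. For each $t=0,\dots,T$, it builds:

- a set $S_t$ whose members are more than $2^{-t}$ apart in $\bar D$;
- a map $\pi_t:[n]\to S_t$ with $\bar D_{i,\pi_t(i)}\le2^{-t}$;
- the list of *adjacent* pairs $y,z\in S_t$, meaning those with $\bar D_{yz}\le4\cdot2^{-t}$. Each member is adjacent to itself.

Start with $S_0=\{1\}$. To build $S_{t+1}$, begin with the empty set and scan all items, taking those of $S_t$ first. The *candidates* for item $i$ are the current members $z\in S_{t+1}$ for which $\pi_t(z)$ is adjacent to $\pi_t(i)$. For each candidate, compare $\bar D_{iz}$ with $2^{-t-1}$ and with $4\cdot2^{-t-1}$. If a candidate is within $2^{-t-1}$, make it $\pi_{t+1}(i)$. Otherwise add $i$ to $S_{t+1}$, map it to itself, and record its adjacencies.

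The *scale* $t_{ij}$ is the largest $t\le T$ for which $\pi_t(i)$ and $\pi_t(j)$ are adjacent.

**Lemma 1.** *On every hemimetric, Nets builds these objects correctly, the sets $S_t$ are nested, and*
$$2^{-t_{ij}}<\bar D_{ij}\le6\cdot2^{-t_{ij}}\qquad\text{for distinct }i,j\in S_T.\tag{2}$$
*With $d$ attributes, it uses at most $4\cdot25^d\,nT$ queries.*

## 5. QWeighted: Proposing Queries

### 5.1 The Policy

The policy QGreedy always picks the largest gap. Singla et al. (2016) observe that it can keep all gaps comparable, in which case (1) infers nothing. We make the gaps unequal on purpose.

At the start, give each $i\in S$ an independent integer *level* $a_i\ge0$ with
$$\Pr(a_i\ge s)=2^{-s^3}\qquad(s=0,1,2,\dots).$$
Define the symmetric *weights* $\omega_{ij}=a_i+a_j+\sqrt{t_{ij}}$. QWeighted picks a pair of distinct representatives that maximizes $2^{\omega_{ij}}G_{ij}$.

### 5.2 Which Pairs Are Queried

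An item $z\in S\setminus\{p,q\}$ is *eligible* for $(p,q)$ if both $\omega_{pz}$ and $\omega_{zq}$ are at least $\omega_{pq}+3$. Given $\tau>0$, an eligible $z$ is

- an *inner witness* if $\operatorname{sl}(p,z,q)\le\tau$;
- an *outer witness* if $\operatorname{sl}(z,p,q)\le\tau$ or $\operatorname{sl}(p,q,z)\le\tau$.

The pair $(p,q)$ is *$\tau$-exposed* unless it has witnesses of both kinds.

**Lemma 2.** *Whenever QWeighted picks $(p,q)$, that pair is $\tau$-exposed for every $\tau\le G_{pq}/8$.*

The main step of the analysis shows that exposed pairs are rare.

**Lemma 3.** *Suppose $D$ has $d\ge2$ attributes. Fix integers $s,t\ge0$ and $0<\tau\le2^{-t}$. The expected number of $\tau$-exposed pairs $(p,q)$ with $t_{pq}=t$ and $\max\{a_p,a_q\}=s$ is at most*
$$2^{O(1+s^2+s\sqrt t)}\cdot\frac{2^{-t(d-2)}}{\tau^{2d-2}}\cdot\Big(1+\frac\tau\epsilon\Big)2^{-s^3/(d+2)}.$$

The middle factor counts tubes of length $2^{-t}$ and width $\tau$. The decay in $s$ comes from the fact that a convex function is nearly affine around most points. It pays for the extra precision at high levels.

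## 6. Performance Analysis

### 6.1 Sample Complexity

**Theorem 1.** *On every hemimetric, LearnLines returns a hemimetric $\hat D$ with $\|\hat D-D\|_\infty\le\epsilon$, in expected time polynomial in $n$ and $\log N$. If $D$ has $d$ attributes, the expected number of queries is*
$$O\big(n\log N+N^{2d-2}\big)\quad\text{for }d\ge3,$$
*and $O(n\log N)+N^2\,2^{O(\log^{3/4}N)}$ for $d=2$.*

**Theorem 2.** *Fix any gauge $f$ on $\mathbb R^d$, where $d\ge2$. For $n\ge2$ and sufficiently large $N$, every sound learner makes*
$$\Omega_f\big(n\log N+\min\{n^2,N^{2d-2}\}\big)$$
*expected queries on some $f$-instance. This remains true if the learner need only succeed on instances of the known gauge $f^+(z,y)=\max\{f(z),y\}$ on $\mathbb R^{d+1}$.*

**Corollary 1.** *For every gauge with $d\ge3$, large $N$ and $n\ge N^{d-1}$, the optimal sample complexity of a sound learner on $f$-instances is $\Theta_f(n\log N+N^{2d-2})$.*

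For $n\le N^{d-1}$, the lower bound is quadratic in $n$, so separate binary searches are optimal up to the factor $\log N$. For larger $n$, Theorem 1 improves on the actual behavior of LearnHM as well as on its guarantee.

**Proposition 1.** *For every gauge with $d\ge2$, large $N$ and $n\ge N^{d-1}$, there is an ordered $f$-instance on which LearnHM makes $\Omega_f(nN^{d-1})$ queries.*

### 6.2 Relative Precision

When the expense lies in evaluating a distance, the natural cost is the number of distinct pairs queried.

**Theorem 3.** *There is an algorithm that, on every hemimetric with $\bar D_{ij}>0$ for $i\ne j$, returns estimates with $|\hat D_{ij}-D_{ij}|\le\epsilon\bar D_{ij}$. Suppose $D$ has $d\ge3$ attributes and $\bar D_{ij}\ge1/\Phi$ for $i\ne j$. Then the expected number of distinct pairs queried is*
$$O\big(n\log\Phi+nN^{d-1}\log N\big).$$
*For every gauge, large $N$ and $n\ge N^{d-1}$, any algorithm with this accuracy guarantee queries $\Omega_f(nN^{d-1})$ pairs on some $f$-instance.*

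## 7. Related Work

### 7.1 Exploiting the Triangle Inequality

The query model, LU-Proj and the unweighted greedy policy are from Singla et al. (2016). Bounding unknown distances by known ones goes back at least to Shasha & Wang (1990). The closest work to Theorem 3 is by Kerber & Nigmetov (2020), who use such bounds to approximate a metric with few evaluations and compare greedy rules experimentally. Well-separated pair decompositions have $O(n\epsilon^{-d})$ pairs in Euclidean space (Callahan & Kosaraju, 1995), and they extend to doubling metrics (Har-Peled & Mendel, 2006).

### 7.2 Learning Distances

Kumar & Dasgupta (2024) obtain additive approximations of smooth distances from triplet comparisons. They sort all distances on a cover, at a cost nearly quadratic in its size. Bakshi & Woodruff (2018) and Indyk et al. (2019) approximate arbitrary distance matrices from few entries. Their error is measured in Frobenius norm, whereas we control every entry.

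### 7.3 Spanners and Random Hierarchies

With coordinates available, Euclidean $(1+\epsilon)$-spanners with $O(n\epsilon^{-(d-1)})$ edges can be built (Ruppert & Seidel, 1991), and this size is optimal (Le & Solomon, 2019). A spanner supplies upper bounds only. Our learner must also certify lower bounds, and it has no coordinates.

The two parallel grids in our lower bound adapt the Euclidean examples of Le & Solomon (2019) and Bhore & Tóth (2022) to arbitrary gauges. Random levels, and counting the items that precede the first higher level, are familiar from skip lists (Pugh, 1990) and distance oracles (Thorup & Zwick, 2005).

## 8. Conclusions

With $d$ hidden attributes, the triangle inequality lowers the exponent of $N$ from $2d$ to exactly $2d-2$, whatever the norm. One greedy policy attains this exponent for all $d\ge2$.

Our constants grow rapidly with $d$, and we have not treated noisy responses or run experiments. A factor $N^{o(1)}$ remains for $d=2$. A learner that gives up soundness may do better. For example, if it is promised the bottleneck rule with at most $d\ge3$ attributes, Theorems 1 and 2 only place the exponent between $2d-4$ and $2d-2$.

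## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $\bar D_{iz}\le4\cdot2^{-t-1}$, then $\pi_t(i)$ and $\pi_t(z)$ are within $4\cdot2^{-t}$. So every current member that could cover $i$, or be adjacent to it, is a candidate. Correctness follows by induction. The members of $S_t$ are scanned first and are separated, so they all enter $S_{t+1}$.

Let $t=t_{ij}$. Adjacency at depth $t$ gives $\bar D_{ij}\le6\cdot2^{-t}$. If $t<T$, non-adjacency at depth $t+1$ gives $\bar D_{ij}>(4-2)2^{-t-1}=2^{-t}$. If $t=T$, the same inequality is the separation of $S_T$.

The candidates for $i$ lie within $12\cdot2^{-t-1}$ of $i$ and are more than $2^{-t-1}$ apart. Comparing volumes of $\bar f$-balls shows that there are at most $25^d$ of them. Each costs four queries. ∎

**Proof of Lemma 2.** Write $G=G_{pq}>0$. By the choice of $(p,q)$, every pair of weight at least $\omega_{pq}+3$ has gap at most $G/8$. An inner witness $z$ therefore gives, by (1),
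$$U_{pq}\le U_{pz}+U_{zq}\le D_{pz}+D_{zq}+G/4\le D_{pq}+3G/8.$$
An outer witness with $\operatorname{sl}(z,p,q)\le\tau$ gives
$$L_{pq}\ge L_{zq}-U_{zp}\ge D_{zq}-D_{zp}-G/4\ge D_{pq}-3G/8.$$
If instead $\operatorname{sl}(p,q,z)\le\tau$, the same bound follows from $L_{pq}\ge L_{pz}-U_{qz}$. Witnesses of both kinds would thus give $G\le3G/4$, a contradiction. ∎

## B. Proof of Lemma 3

**Normalization.** Auerbach's lemma says that any norm on $\mathbb R^d$ lies between the $\ell_\infty$ and $\ell_1$ norms in a suitable basis. We may therefore assume
$$|z|_\infty\le\bar f(z)\le|z|_1.$$
Then $f$ is 1-Lipschitz for $|\cdot|_1$, and after translation all items lie in $[0,1]^d$. From now on, "item" means a member of $S$. Distinct items are more than $\epsilon/(8d)$ apart in $|\cdot|_\infty$. Put
$$\ell=2^{-t},\qquad\lambda=\frac{2^{-(\sqrt t+s)^2}}{4d},\qquad R=2^{(s+5)^3-s^3},$$
$$\mu=(1+\tau/\epsilon)^d,\qquad w=\big(2^{s^3}/\mu\big)^{1/(d+2)},\qquad M=\frac{\ell^{d-2}}{\tau^{2d-2}}.$$
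A set of $\ell_\infty$-diameter at most $2\tau$ contains $O(\mu)$ items.

Let $\Gamma$ denote any factor of the form $2^{O(1+s^2+s\sqrt t)}$. Each of $R$, $\ell/\lambda$ and $2s+1$ is at most $\Gamma$. Since $1/w\le(1+\tau/\epsilon)2^{-s^3/(d+2)}$, it suffices to prove the bound $\Gamma M/w$.

By (2), a pair of scale $t$ has $\ell/d<|x_q-x_p|_\infty\le6\ell$. Split the pairs into $2d$ groups according to a coordinate attaining this maximum and its sign. By symmetry, we treat the group in which it is the last coordinate and the sign is positive. Call that coordinate *height*.

**Step 1: tubes.** Fix a width $b\le\lambda$. A *slope* is a point $u\in(b/\ell)\mathbb Z^{d-1}\cap[-1,1]^{d-1}$. The *offset* of a point $(x',h)$ is $x'-hu$. Partition offsets into cubes of side $b$, and heights into intervals of length $\lambda$. The items in one cube and one interval form a *cell* of slope $u$. A cell has $\ell_\infty$-diameter at most $b+\lambda\le2\lambda$.

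For a pair in our group, write $x_q-x_p=(z',h)$. Assign it the slope obtained by rounding $z'/h$ toward zero in each coordinate. The offsets of $p$ and $q$ then differ by at most $6b$ in each coordinate. The cells $P\ni p$ and $Q\ni q$ of this slope form a *tube* $(P,Q)$. In any tube:

- all offsets in $P\cup Q$ are within $8db$ of each other in $|\cdot|_1$;
- every item of $Q$ is higher than every item of $P$ by more than $\ell/d-2\lambda\ge\lambda$, so the two cells are disjoint.

For a given slope there are $O(b^{-(d-1)}/\lambda)$ choices of $P$, and then $O(\ell/\lambda)$ choices of $Q$. Hence there are
$$O\big((\ell/b)^{d-1}\big)\text{ slopes, each with at most }\Gamma\ell^{-1}b^{-(d-1)}\text{ tubes.}\tag{3}$$
The tubes do not depend on the random levels.

**Step 2: witnesses in a tube.** Fix a tube of slope $u$. Let $v=(u,1)$, let $g$ be a subgradient of $f$ at $v$, and put $F(z)=f(z)-\langle g,z\rangle$. This function is convex and positively homogeneous, with $F\ge0$ and $F(v)=0$. The linear terms cancel in a slack, so
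$$\operatorname{sl}(i,k,j)=F(x_k-x_i)+F(x_j-x_k)-F(x_j-x_i).\tag{4}$$
Call $(i,j)$ *aligned* if $F(x_j-x_i)\le\tau/2$. If $(i,k)$ and $(k,j)$ are aligned, then $\operatorname{sl}(i,k,j)\le\tau$.

Call an item $i$ *sheltered* if its cell contains items $z,z'$ of level at least $a_i+5$ such that $(z,i)$ and $(i,z')$ are aligned. Otherwise call it *free*.

*Claim. Suppose all pairs in $P\times Q$ are aligned. If $(p,q)\in P\times Q$ has scale $t$, has $\max\{a_p,a_q\}=s$, and is $\tau$-exposed, then both $p$ and $q$ are free.*

Let $z\in P$ have $a_z\ge a_p+5$. We check that $z$ is eligible. First,
$$\bar D_{pz}\le2d\lambda\le2^{-(\sqrt t+s)^2}\le\ell.$$
By (2), $\sqrt{t_{pz}}\ge\sqrt t+s$. Since $s\ge a_q$, this gives $\omega_{pz}\ge\omega_{pq}+3$. Second, $\bar D_{zq}\le7\ell$, so $t_{zq}\ge t-2$ and $\sqrt{t_{zq}}\ge\sqrt t-2$. This gives $\omega_{zq}\ge\omega_{pq}+3$.

If $p$ is sheltered by $z,z'$, then $z$ is an outer witness and $z'$ is an inner witness. Eligibility works in the same way for $q$, and there the two shelters exchange roles. This proves the claim.

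Let $X_C(s')$ count the free items of level $s'$ in a cell $C$. Levels in $P$ and $Q$ are independent. Under the hypothesis of the claim, the tube therefore contributes at most
$$\sum_{\max\{s_1,s_2\}=s}\mathbb E X_P(s_1)\;\mathbb E X_Q(s_2)\tag{5}$$
exposed pairs in expectation.

A *chain* is a list of items from one cell in which every earlier–later pair is aligned. A free item of level $s'\le s$ in a chain has no item of level at least $s'+5$ before it, or none after it. The expected number of such items is at most
$$2\sum_{m\ge0}\Pr(a=s')\big(1-\Pr(a\ge s'+5)\big)^m\le2R.\tag{6}$$

**Step 3: thin tubes.** Suppose $x_j-x_i$ has height $h\ge0$ and offset $y$, so that it equals $hv+(y,0)$. Subadditivity gives
$$F(x_j-x_i)\le F((y,0))\le2|y|_1.\tag{7}$$
Take the width $b_0=\lambda\tau/(8d\ell)$, and call the resulting tubes *thin*. We have $b_0\le\lambda$ and $16db_0\le\tau/2$. By (7), all pairs in $P\times Q$ are aligned, and each cell is a chain when sorted by height.

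By (5) and (6), each thin tube contributes at most $\Gamma$. By (3), there are at most $\Gamma M$ thin tubes. This proves the lemma when $w\le1$.

Suppose next that $w>1$ and $\ell/\tau<w^3$. A thin cell is covered by $O(\ell/\tau)$ sets of diameter at most $2\tau$, so it has $O(\mu w^3)$ items. The expected number of level $s$ is
$$O\big(\mu w^32^{-s^3}\big)=O(w^{1-d})=O(1/w).$$
In each term of (5), use this for a factor of level $s$ and use (6) for the other factor. The total is at most $\Gamma M/w$.

It remains to treat $w>1$ and $\ell/\tau\ge w^3$. Put
$$b=wb_0,\qquad\sigma=b/\ell,\qquad\phi=w^{-2},\qquad H=8db/\phi=w^3\lambda\tau/\ell.$$
Then $b\le H\le\lambda$, $\sigma\le\phi$, $b\le w\tau$ and $H\le w^3\tau$. Call the slopes and tubes of width $b$ *wide*.

**Step 4: most wide slopes are flat.** For a wide slope $u$, with $v=(u,1)$, define
$$\kappa(u)=\frac1\phi\sum_{k<d}\big[f(v+\phi e_k)+f(v-\phi e_k)-2f(v)\big].$$
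Call $u$ *flat* if $\kappa(u)\le1/w$.

On a line parallel to $e_k$, the function $f$ is convex and 1-Lipschitz. Its right derivative is nondecreasing and rises by at most 2 in total. The $k$th term of $\kappa(u)$ is at most the rise over the interval of radius $\phi$ around $v$. Along one line of the slope grid, these intervals overlap at most $2\phi/\sigma+1\le3\phi/\sigma$ times. There are $O(\sigma^{-(d-2)})$ grid lines, so
$$\sum_u\kappa(u)=O\big(\phi\,\sigma^{-(d-1)}\big).$$
Consequently only $O(\sigma^{-(d-1)}/w)$ wide slopes are not flat.

The thin slope of a pair is within $2\sigma$ of its wide slope, which leaves $O(w^{d-1})$ possibilities. Pairs with a non-flat wide slope therefore use $O((\ell/b_0)^{d-1}/w)$ thin slopes. By (3) and Step 3, they contribute at most $\Gamma M/w$.

**Step 5: wide tubes with a flat slope.** Since $F\ge0$ and $F(v)=0$, we have $F(v\pm\phi e_k)\le\phi\kappa(u)$ for $k<d$. Suppose two items of the tube differ by $hv+(y,0)$ with $h\ge H$. Then $|y|_1\le8db\le\phi h$. Thus $v+(y/h,0)$ is a convex combination of $v$ and the points $v\pm\phi e_k$, with total weight $|y|_1/(\phi h)$ on the latter. Convexity and homogeneity give
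$$F\big(hv+(y,0)\big)\le\kappa(u)|y|_1\le8db/w\le\tau/2.$$
So any pair in the tube that rises by at least $H$ is aligned. This includes all of $P\times Q$, and (5) applies.

Split a cell $C$ into $\lceil w\rceil^{d-1}$ parts whose offsets lie in cubes of side at most $b_0$. By (7), each part is a chain. Hence
$$\mathbb E X_C(s')=O(Rw^{d-1})\qquad(s'\le s).\tag{8}$$

Level $s$ admits a better bound. Reveal the levels in $C$ in order of increasing height, stopping at the first item $z$ of level at least $s+5$, if there is one. As in (6), at most $R$ items of level $s$ are revealed in expectation. A later item $i$ has $(z,i)$ aligned unless it is less than $H$ above $z$.

That part of the cell has width at most $w\tau$ and height at most $w^3\tau$, so it holds $O(\mu w^{d+2})$ items. The levels of the later items are still unrevealed. The expected number of them that lie in this part and have level $s$ is therefore $O(\mu w^{d+2}2^{-s^3})=O(1)$. Repeating the argument from the top gives
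$$\mathbb E X_C(s)=O(R).\tag{9}$$

By (5), (8) and (9), the tube contributes at most $\Gamma w^{d-1}$. By (3), there are at most $\Gamma Mw^{-(2d-2)}$ wide tubes. Their total contribution is at most $\Gamma Mw^{-(d-1)}\le\Gamma M/w$. ∎

## C. Proof of Theorem 1

**Correctness and time.** While the loop runs, some gap exceeds $\epsilon/2$, and all weights are nonnegative. The chosen pair therefore satisfies
$$G_{pq}>(\epsilon/2)\,2^{-\omega_{pq}}.\tag{10}$$
Each query at least halves this gap, so the pair is queried at most $\log N+\omega_{pq}+2$ times. The levels have bounded mean, which gives the time bound.

At termination, $U$ is a hemimetric within $\epsilon/2$ of $D$ on $S$. Replacing two items by their representatives changes their distance by at most $2\cdot2^{-T}\le\epsilon/2$. Thus $\hat D$ is a hemimetric with error at most $\epsilon$.

**Queries.** Nets uses $O(n\log N)$ queries. Charge each later query on $(p,q)$ to $(p,q,\tau)$, where $\tau$ is the largest power of two not exceeding $G_{pq}/8$. No triple is charged twice, and the pair is $\tau$-exposed by Lemma 2.

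Let $t=t_{pq}$ and $s=\max\{a_p,a_q\}$. The initial bounds give $\tau\le2^{-t}$, and (10) gives
$$\tau\ge\tau_0:=\epsilon\,2^{-2s-\sqrt t}/32.$$
Since $d\ge2$ and $\tau_0\le\epsilon$, summing over powers of two yields
$$\sum_{\tau\ge\tau_0}\frac{1+\tau/\epsilon}{\tau^{2d-2}}=O\big(\tau_0^{-(2d-2)}\big)=N^{2d-2}\,2^{O(1+s+\sqrt t)}.$$
By Lemma 3, the expected number of charges is at most
$$N^{2d-2}\sum_{t=0}^T2^{-t(d-2)}\sum_{s\ge0}2^{-s^3/(d+2)+C(1+s^2+s\sqrt t+\sqrt t)},$$
where $C$ depends only on $d$. Young's inequality gives
$$Cs\sqrt t\le\frac{s^3}{2(d+2)}+O(t^{3/4}),$$
so the inner sum is $2^{O(1+t^{3/4})}$. For $d\ge3$, the outer sum is bounded independently of $T$. For $d=2$, it is $2^{O(\log^{3/4}N)}$. ∎

## D. Lower Bounds

**Lemma 4.** *Suppose $p\ne q$, $D_{pq}\le1-3\epsilon$, and $\operatorname{sl}(p,z,q)\ge3\epsilon$ for all $z\notin\{p,q\}$. On input $D$, a sound learner queries $(p,q)$ with probability at least $1/3$.*

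*Proof.* Raising $D_{pq}$ by $3\epsilon$ gives another hemimetric $D'$, and no output is correct for both. Run the learner on both with the same random choices. The runs coincide unless $(p,q)$ is queried. If that had probability below $1/3$, then with probability above $1/3$ the runs would coincide and be correct for $D$. The learner would then fail too often on $D'$. ∎

**Proof of Theorem 2.**

*Two parallel grids.* Convex functions are differentiable almost everywhere. Choose $v\ne0$ at which $f$ is differentiable, and put $F(z)=f(z)-\langle\nabla f(v),z\rangle$. Again $F\ge0$, $F(v)=0$, and (4) holds.

The zero set of $F$ is a closed convex cone. It contains no line, because $F(z)+F(-z)=f(z)+f(-z)>0$ for $z\ne0$. Hence some hyperplane $E$ through the origin meets this cone only at the origin. In particular, $v\notin E$. By compactness, there is $\gamma>0$ with $F(z)\ge\gamma|z|_2$ on $E$.

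Subgradients of a convex function converge to the gradient as one approaches a point of differentiability (Rockafellar, 1970, §§24–25). Since $\nabla F(v)=0$, the function $F$ is $(\gamma/2)$-Lipschitz on a Euclidean ball of some radius $2\rho$ around $v$. Let $E_\rho$ be the ball of radius $\rho$ about the origin in $E$. Scale $v$ and $\rho$ together so that $E_\rho\cup(v+E_\rho)$ has $\bar f$-diameter at most $1/2$.

Take a grid of spacing $6\epsilon/\gamma$ in $E_\rho$. It has $\Theta_f(N^{d-1})$ points. Let $A$ consist of $m$ of them, where $m\le n/2$ and $m=\Theta_f(\min\{n,N^{d-1}\})$, leaving one point unused. Let $B=v+A$. Place one item at each point of $A\cup B$, and any remaining items at the unused point.

Consider $p\in A$, $q\in B$ and any other item $z$. If $z$ lies in $E_\rho$, then (4) gives
$$\operatorname{sl}(p,z,q)\ge\gamma|x_z-x_p|_2-\tfrac\gamma2|x_z-x_p|_2\ge3\epsilon.\tag{11}$$
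If $z\in B$, the same calculation applies with $|x_q-x_z|_2$. For $\epsilon\le1/6$, Lemma 4 now forces at least $m^2/3$ expected queries.

*One more attribute suffices.* For the modified matrix $D'$ of Lemma 4, put $y_i=D'_{pi}$. Then $y_j-y_i\le D'_{ij}$ for all $i,j$, with equality at $(p,q)$. Hence
$$D'_{ij}=\max\{f(x_j-x_i),\,y_j-y_i\}.$$
So $D'$ is an $f^+$-instance, as is $D$ with $y=0$. The argument used correctness only on these instances.

*The term $n\log N$.* Choose $v'$ with $f(v')=\bar f(v')=3\epsilon$. Put $x_1=0$ and $x_i=k_iv'$, where each $k_i\in\{0,\dots,\lfloor N/3\rfloor\}$. This gives at least $(N/3)^{n-1}$ instances, and no output is correct for two of them.

Suppose the learner makes at most $Q$ expected queries on each. Stopped after $6Q$ queries, it still succeeds with probability at least $1/2$. Some fixing of its random choices then succeeds on half the instances, using at most $2^{6Q}$ distinct outputs. Hence $Q=\Omega(n\log N)$. The larger of the two lower bounds gives the theorem. ∎

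**Proof of Proposition 1.** LearnHM adds items in order. For a new item, it always queries against the earliest previous item with which it has a gap above $\epsilon$, in either direction.

List the items of $B$ first, followed by $n-m$ copies of one point of $A$. Consider the insertion of a copy $p$, and let $q\in B$. Suppose $(p,q)$ is unqueried and all queried pairs leaving $p$ end in $B$. Since $U$ is a shortest-path closure, (11) gives $U_{pq}\ge D_{pq}+3\epsilon$. The policy therefore cannot move beyond $B$ until it has queried every $(p,q)$ with $q\in B$. The total is at least $m(n-m)=\Omega_f(nN^{d-1})$. ∎

## E. Proof of Theorem 3

**Algorithm.** Run Nets until $S_T=[n]$, which takes $O(n(1+\log\Phi))$ queries. Set $S_t=S_0$ for $t<0$. For $t>T$, set $S_t=[n]$ and let $\pi_t$ be the identity. Put $k=\lceil\log(4N)\rceil$. For $0\le t\le T$ and $y\in S_t$, define
$$Z_{t,y}=\{\pi_{t+k}(i):\pi_t(i)\text{ is adjacent to }y\}.$$
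This set lies within $6\cdot2^{-t}$ of $y$ in $\bar D$. Run LearnLines on it, rescaled to range $12\cdot2^{-t}$ and precision $\epsilon2^{-t}/2$.

For a pair with $t_{ij}=t$, both $\pi_{t+k}(i)$ and $\pi_{t+k}(j)$ belong to $Z_{t,\pi_t(i)}$. Report their estimated distance. By (2), the error is at most
$$\epsilon2^{-t}/2+2\cdot2^{-t-k}\le\epsilon2^{-t}\le\epsilon\bar D_{ij}.$$

**Cost.** A set of size 1 needs no queries. By Theorem 1, the expected number of distinct pairs queried in a set of size $K\ge2$ is at most
$$\min\big\{K^2,\;O(K\log N+N^{2d-2})\big\}=O(KN^{d-1}).$$

Fix $t$. By comparing volumes, each item belongs to at most $13^d$ sets $Z_{t,y}$. An item in a set of size at least 2 has a distinct companion in $S_{t+k}$ within $12\cdot2^{-t}$. Members of $S_{t-5}$ are more than $32\cdot2^{-t}$ apart, so their companions are distinct and lie outside $S_{t-5}$.

At most $2(|S_{t+k}|-|S_{t-5}|)$ items therefore lie in sets of size at least 2. The sum over $t$ telescopes to at most $2(k+5)n$. This gives the upper bound.

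**Lower bound.** Use the configuration $A\cup B$ of Appendix D with $m=\Theta_f(N^{d-1})$ and $2m\le n$. Place $\lfloor n/(2m)\rfloor$ translates of it, and any leftover single items, at mutual $\bar f$-distance at least 3. For $p,q$ in one translate and $z$ outside it,
$$\operatorname{sl}(p,z,q)\ge D_{pz}+D_{zp}-D_{qp}-D_{pq}\ge2.$$
Thus each of the $m^2$ cross distances in each translate can still be raised by $3\epsilon$. The permitted error on that pair is at most $\epsilon$, both before and after the change. Relative error is unaffected by rescaling all these instances into $[0,1]$. The argument of Lemma 4 therefore forces $\Omega(nm)=\Omega_f(nN^{d-1})$ queried pairs. ∎
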